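# Nearly Tight Approximation Bounds for the Generalized Cycle Cover Problem in Grid Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Euclidean Generalized Traveling Salesman Problem in grid clusters, the cells of the unit grid divide $n$ points of the plane into $k$ clusters, and a tour has to visit one point of each. Khachay and Neznakhina designed approximation schemes for several ranges of $k$ and proposed extending them to cycle covers. We study covers by $m$ cycles, where $k$ and $m$ are part of the input. For $m\le k/4$, we give a randomized polynomial-time algorithm with ratio $O(\rho\log k)$, where $\rho=(k/\max\{k-4m,\sqrt k\})^{1/3}$. We prove that ratio $\rho k^{-\varepsilon}$ is NP-hard for $m=k/4$, and for $m=\lfloor (k-k^\gamma)/4\rfloor$ with any fixed rational $\gamma\in[0,1)$. Thus there is no PTAS unless P = NP, and at $m=k/4$ both bounds have exponent $1/6$. For $m=\lceil (k+k^\delta)/4\rceil$ with any fixed rational $\delta\in(0,1/2]$, even exponential ratios are NP-hard.

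**Keywords:** Generalized traveling salesman, Cycle cover, Grid clusters, Hardness of approximation

## 1 Introduction

The Generalized Traveling Salesman Problem (GTSP) asks for a shortest cycle that takes one node from each of $k$ disjoint clusters. In its version with grid clusters, the nodes are $n$ points of the plane, and two nodes share a cluster when they lie in the same cell of the unit grid. Dividing the work among $m$ salesmen gives the clustered cycle cover problem studied here.

Feremans, Grigoriev and Sitters [8] considered grid clusters for spanning trees. For tours, Bhattacharya et al. [4] obtained ratio $1.5+8\sqrt2+\varepsilon$. Khachay and Neznakhina [13] then gave three approximation schemes, which run in polynomial time for $k=O(\log n)$ or for $k=n-O(\log n)$. Schemes are also known for a single tour through geographically clustered or fat neighborhoods [5, 7]. Without clusters, covering by $m$ cycles has a 2-approximation in any metric, and a PTAS in the plane for fixed $m$ [12]. The paper [13] ends by proposing to carry its schemes over to clustered cycle covers. We know of no earlier approximation bounds for that problem.

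A basic tool in [4, 13] is the inequality $k\le 4\,\mathrm{OPT}+4$. Its additive term reflects the fact that an arbitrarily short cycle can visit the four cells around a grid point. With $m$ cycles this term becomes $4m$, which singles out the value $m=k/4$.

We show that near this value the problem is hard to approximate within a power of $k$, and we determine the power. In the table, $\gamma$ and $\delta$ are fixed rationals, and $\varepsilon>0$ and $r\ge1$ are arbitrary constants.

| Number of cycles | NP-hard ratio | Ratio in randomized polynomial time |
|---|---|---|
| $\lfloor (k-k^\gamma)/4\rfloor$ with $1/2\le\gamma<1$ | $k^{(1-\gamma)/3-\varepsilon}$ | $O(k^{(1-\gamma)/3}\log k)$ |
| $\lfloor (k-k^\gamma)/4\rfloor$ with $0\le\gamma\le1/2$, or $k/4$ | $k^{1/6-\varepsilon}$ | $O(k^{1/6}\log k)$ |
| $\lceil (k+k^\delta)/4\rceil$ with $0<\delta\le1/2$ | $2^{n^r}$ | – |

The proofs pass through packings of $2\times2$ squares. Maximum packing is NP-hard [3, 9] and has a PTAS [10]. Encoding bits by sliding rows and columns of squares comes from these hardness proofs. Abrahamsen and Stade [1] let such rows and columns cross, and used the fact that misaligned rows tie neighboring columns together. Our objective counts the cells left *uncovered*, so we need a construction in which a false clause wastes polynomially more cells than all the crossings do. The algorithm combines an approximation for Min 2CNF Deletion [2] with dynamic programming.

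Section 2 defines the problem. Section 3 proves the lower and upper bounds for $m\le k/4$, and Section 4 treats $m>k/4$. Section 5 lists the questions that remain.

## 2 Problem statement

An instance of the *Euclidean Generalized Cycle Cover Problem in $k$ Grid Clusters* (EGCCP-$k$-GC) consists of $n$ nodes with rational coordinates and an integer $m\ge1$. The *cell* $(i,j)$, in column $i$ and row $j$, is the square $[i,i+1)\times[j,j+1)$. Let $P$ be the set of nonempty cells, and let $k=|P|$.

A *cover* is a family of at most $m$ disjoint cycles that together visit exactly one node in each cell of $P$. A single node and a doubled edge count as cycles. The weight of a cover is its Euclidean length, and OPT is the least weight. Detaching a node from a cycle never increases the weight, so for $m\le k$ one may equally ask for exactly $m$ cycles. The case $m=1$ is the problem of [4, 13].

We write
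$$\Delta=k-4m,\qquad \rho=\Bigl(\frac{k}{\max\{\Delta,\sqrt k\}}\Bigr)^{1/3}.$$
Our algorithm needs lengths only up to a constant factor, so we ignore the rounding of square roots.

## 3 Bounds for the case of $m\le k/4$

We first relate covers to packings. We then prove the lower bound and develop the algorithm that nearly matches it.

### 3.1 Covers and packings

In this subsection $m$ is arbitrary. The *block* $B(v)$ with center $v\in\mathbb Z^2$ consists of the four cells around $v$. Call $v$ *admissible* if $B(v)\subseteq P$. In that case, let $\omega(v)<12$ be the least length of a cycle through one node of each of these four cells.

A *packing* is a set $Q$ of admissible points with disjoint blocks. Its *cost* is $\omega(Q)=\sum_{v\in Q}\omega(v)$ plus the number of uncovered cells of $P$. Let $\Pi$ be the least cost.

Take an optimal cover. The cycles that visit exactly the cells of a block define a packing. We claim that every other cycle, with $j$ nodes and length $\ell$, satisfies
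$$j\le 3(4-j)+18\ell. \tag{1}$$
This is clear for $j\le3$. For $j\ge4$, the cells of the cycle do not fit into a block, so $\ell\ge2$. The cycle splits into $\lfloor\ell\rfloor+1$ arcs shorter than 1, each meeting at most four cells. Hence $j\le4\ell+4$, and $4j-12\le16\ell+4\le18\ell$. The numbers $4-j$ vanish for the cycles in the packing and sum to at most $-\Delta$ over all cycles. Summing (1) therefore gives $\Pi\le18\,\mathrm{OPT}-3\Delta$.

Conversely, let a packing $Q$ leave $U$ cells uncovered. Take a shortest cycle for each block and a single node for each uncovered cell. This gives $m+(\Delta+3U)/4$ cycles.

If there are more than $m$, define the distance between two cycles as the least distance between the closures of their cells. Compute a minimum spanning forest with $m$ trees on the set of cycles, and let $F$ be its weight. The edges of an optimal cover connect our cycles into at most $m$ groups, so $F\le\mathrm{OPT}$. If $P$ is a rectangle, then $F=0$. Merging two cycles along a forest edge of length $f$ adds at most $2(f+2\sqrt2)\le2f+6$. We obtain the following lemma.

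**Lemma 1.**
1. *$\Pi+3\Delta\le18\,\mathrm{OPT}$.*
2. *A packing $Q$ with $U$ uncovered cells can be turned in polynomial time into a cover of weight at most $\omega(Q)+2F+\frac32\max\{0,\Delta+3U\}$, where $F\le\mathrm{OPT}$. If $P$ is a rectangle or $\Delta+3U\le0$, then $F=0$.*

For a cell $c$ covered by a packing, let $X(c)$ and $Y(c)$ be the parities of the two coordinates of the center of its block. Two horizontally adjacent covered cells either share a block or have centers whose abscissae differ by 2. Together with the symmetric statement, this gives the next fact.

**Lemma 2.** *Horizontally adjacent covered cells have equal $X$, and vertically adjacent covered cells have equal $Y$.*

### 3.2 Lower bound based on 3-SAT

Let $\varphi$ be a formula with $N$ variables and $M$ clauses of three literals, and put $\mu=NM$. Choose a positive multiple $t$ of 4, an integer $K\ge t$, and $\zeta\in(0,1/2)$. Set
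$$W=Nt^2+t,\qquad H=3Mt^2.$$
The set $P$ consists of all cells in $[0,KW)\times[0,KH)$. It is divided into $K^2$ *panels* of size $W\times H$. The numbers $W$, $H$ and $k$ are multiples of 4, and
$$K^2t^4\le k\le6\mu K^2t^4. \tag{2}$$

Divide the abscissae $0,\dots,W-1$ into $N$ *variable lanes* of $t^2$ consecutive values, followed by a *test lane* of $t$ values. Divide the ordinates $0,\dots,H-1$ into $M$ *bands* of $3t^2$ consecutive values, one for each clause.

Each band consists of $3t$ *strips* of $t$ values, of types $1,2,3,1,2,3,\dots$. In the band of the clause $L_1\vee L_2\vee L_3$, the strips of types 1, 2 and 3 *carry* the literals $L_1$, $L_2$ and $\neg L_3$, respectively. Repeat both divisions with periods $W$ and $H$.

A grid point $(x,y)$ is *forbidden* in each of the following cases:

(i) $x$ is in a lane of some variable, the strip of $y$ carries a literal of that variable, and $x\bmod2$ differs from the value of the literal when the variable is set to $y\bmod 2$;

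(ii) $x$ is in a test lane, $x\equiv0\pmod 4$, the strip of $y$ has type 1, and $y$ is odd;

(iii) $x$ is in a test lane, $x\equiv2\pmod 4$, the strip of $y$ has type 2, and $y$ is even.

Each cell gets a node at its midpoint. For each corner $v$ that is not forbidden, it also gets the point $v+(\pm\zeta,\pm\zeta)$ lying inside it. Thus a cluster has at most five nodes.

If an admissible point $v$ is not forbidden, then $\omega(v)\le8\zeta$. If it is forbidden, the nodes of two diagonally opposite cells of $B(v)$ are at least $1/2$ apart, so $\omega(v)\ge1$.

**Satisfiable formulas.** Let $\sigma$ satisfy $\varphi$. Let $u(y)$ be the value of the literal carried by the strip of $y$. In the lanes of the $i$-th variable, put $z(x,y)=\sigma_i$. In a test lane, within a band of $L_1\vee L_2\vee L_3$, put
$$z(x,y)=\begin{cases}1&\text{if $L_1$ is true},\\ 0&\text{if $L_1$ is false and $L_2$ is true},\\ \lfloor x/2\rfloor\bmod2&\text{otherwise}.\end{cases}$$
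In the last case $L_3$ is true, so $u=0$ throughout the band.

*Select* the grid points with $x\equiv u(y)$ and $y\equiv z(x,y)\pmod2$. None of them satisfies (i). A selected point as in (ii) would have $L_1$ false and hence $z=0$. One as in (iii) would have $L_2$ false and hence $z=1$. Both contradict the parity of $y$, so no selected point is forbidden.

Call the cell $(i,j)$ *exceptional* in two cases:

- $i,i+1$ lie in different lanes and $j,j+1$ lie in different strips;
- $i,i+1$ lie in a test lane and $j,j+1$ lie in different bands.

A panel has at most $3Mt(N+1)+Mt\le7\mu t$ exceptional cells.

On the four corners of any other cell, $z$ does not depend on $y$, and at least one of $u,z$ is constant. If $u$ is constant, it determines the abscissa of a selected corner, and then $z$ determines the ordinate. The case of constant $z$ is symmetric. So such a cell has exactly one selected corner.

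The selected admissible points that are not corners of exceptional cells therefore form a packing. A cell is uncovered only if it shares a corner with an exceptional cell or lies on the border of $P$. As $K\ge t$, the number of such cells is at most
$$63\mu K^2t+2K(W+H)\le U_0:=73\mu K^2t.$$

**Unsatisfiable formulas.** Let $\varphi$ be unsatisfiable, and consider a packing without forbidden centers. We show that every panel has at least $t^2/4$ uncovered cells. Suppose that some panel has fewer, and restrict attention to it.

A variable lane contains both abscissae of $t^2-1$ columns, so one of these columns is completely covered. By Lemma 2, $Y$ is constant on it. Take this constant as the value of the variable.

The resulting assignment falsifies some clause. The band of that clause consists of $t$ triples of consecutive strips, and the rows of some triple contain fewer than $t/4$ uncovered cells.

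Each strip of this triple contains both ordinates of $t-1$ rows, so one of these rows is completely covered and has constant $X$. Apply (i) where this row meets the chosen column of the corresponding variable. It shows that $X$ is the value of the carried literal. Thus the three rows have $X=0$, $X=0$ and $X=1$.

The test lane contains $t/4$ disjoint pairs of columns $4b,4b+1$. One pair is completely covered within the triple, so $Y$ is constant there on each of its columns. Now examine the three rows.

- In the first row, the cell in column $4b$ has a block center with abscissa $4b$. By (ii), this column has $Y=0$.
- In the second row, the cell in column $4b+1$ has a block center with abscissa $4b+2$. By (iii), this column has $Y=1$.
- In the third row, the cell in column $4b$ has a block center with abscissa $4b+1$. Its block meets both columns, so they have equal $Y$.

This is a contradiction. Finally, deleting the forbidden centers from an arbitrary packing multiplies its cost by at most 4. We have established the following gap.

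**Lemma 3.** *If $\varphi$ is satisfiable, some packing $Q$ with $\omega(Q)\le2\zeta k$ leaves at most $U_0=73\mu K^2t$ cells uncovered. Otherwise $\Pi\ge K^2t^2/16$.*

Take $\zeta=1/k$. For $0\le\Delta=O(\mu K^2t)$, Lemmas 1 and 3 give
$$\mathrm{OPT}=O(\mu K^2t)\ \text{ if $\varphi$ is satisfiable},\qquad \mathrm{OPT}\ge K^2t^2/288\ \text{ otherwise}. \tag{3}$$

Fix a rational $\gamma\in[0,1)$, and let
$$\eta=\min\{1/6,(1-\gamma)/3\},\qquad K=\lceil t^{1/(2\eta)-2}\rceil\ge t.$$
By (2), $t^{1/\eta}\le k\le24\mu t^{1/\eta}$. Consequently,
$$k^\gamma\le k^{1-3\eta}\le k/t^3\le6\mu K^2t,$$
so (3) applies whenever $0\le\Delta\le k^\gamma+4$. The gap in (3) is $\Omega(t/\mu)=\Omega(k^\eta/\mu^2)$. Choose $t=4\mu^C$ with an integer constant $C>2/\varepsilon$. The construction then takes polynomial time, and the gap exceeds $k^{\eta-\varepsilon}$ for all large formulas. This proves our main lower bound.

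**Theorem 1.** *Fix a rational $\gamma\in[0,1)$ and $\varepsilon>0$. It is NP-hard to approximate the EGCCP-$k$-GC*

1. *within $k^{\min\{1/6,\,(1-\gamma)/3\}-\varepsilon}$ when $m=\lfloor(k-k^\gamma)/4\rfloor$;*
2. *within $k^{1/6-\varepsilon}$ when $m=k/4$.*

*Both statements hold even if the nonempty cells form a rectangle and each contains at most five nodes.*

We may instead take $t=4C\mu$, $K=2^{\lceil\sqrt N\rceil}$ and $\Delta=\mu K^2t$. With repeated clauses removed, $\mu=O(N^4)$, so $K\ge t$ for large $N$. Then $k=2^{\Theta(\sqrt N)}$ and $k/\Delta\le6t^3=O(\log^{24}k)$, while the gap in (3) is $\Omega(C)$. A constant-factor approximation in polynomial time would thus decide 3-SAT in time $2^{O(\sqrt N)}$.

**Corollary 1.** *Under the Exponential Time Hypothesis [11], no deterministic polynomial-time algorithm has a constant ratio, even on instances with $k-4m\ge k/\log^{25}k$.*

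### 3.3 Labelings

We turn to the algorithm, whose main task is to find a cheap packing. This task depends only on $P$ and $\omega$. After deleting repeated empty rows and columns, we may assume that $P$ lies in a rectangle $R_0$ with sides $O(k)$ whose outermost rows and columns are empty.

A *labeling* of a rectangle $R\subseteq R_0$ assigns two bits $X(c),Y(c)$ to every cell $c\in P\cap R$. The cell *points* to its unique corner $p(c)$ with these parities. We describe this corner by compass directions.

Write $c^{\to}$ and $c^{\uparrow}$ for the right and upper neighbors of $c$. Call $c$ *inner* if it is the lower left cell of a block contained in $P\cap R$. For an inner cell, put
$$s_X(c)=X(c)\oplus X(c^\uparrow),\qquad s_Y(c)=Y(c)\oplus Y(c^\to).$$

**Definition 1.** *A* fault *of a labeling is one of the following:*

(i) *a* stray *cell $c$, for which $p(c)$ is not admissible;*

(ii) *a* break*, that is, two horizontally adjacent cells with different $X$ or two vertically adjacent cells with different $Y$;*

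(iii) *a* knot*, that is, an inner cell $c$ with $s_X(c)=s_Y(c)=1$. It involves the cells $c,c^\to,c^\uparrow$.*

For admissible $v$, let $g(v)$ be $\omega(v)$ rounded up to a multiple of $1/k$. For other points, let $g(v)=1$. The *energy* of a labeling is $\sum_c g(p(c))$ plus the number of breaks and knots. We show that energy and packing cost are equivalent up to constant factors and an additive constant.

Fix an optimal packing $Q^*$. The *target labeling* $(X^*,Y^*)$ lets each covered cell point to the center of its block, and is arbitrary on uncovered cells.

Every fault of this labeling involves an uncovered cell. This is clear for stray cells and follows from Lemma 2 for breaks. Suppose that $c$ is a knot whose three cells are covered. Neither $c^\to$ nor $c^\uparrow$ shares a block with $c$, so $c$ points southwest. By Lemma 2 and the definition of a knot, both neighbors point northeast. Their two blocks then overlap, which is impossible. Hence the target labeling has energy $O(\Pi+1)$.

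Conversely, take any labeling of $R_0$, and choose the block $B(p(b))$ for every non-stray cell $b$ that points northeast. Let $c\in P$ be such that no cell of its $3\times3$ neighborhood is involved in a fault, and let $w$ be its southwest corner. The chosen blocks containing $c$ correspond to the cells of $B(w)\cap P$ that point northeast. There is exactly one such cell:

- Suppose that $w$ is admissible. As $B(w)$ has no break or knot, $X$ or $Y$ is constant on it, say $X$. Exactly one column of $B(w)$ points east, and exactly one cell of that column points north.
- Suppose that $w$ is not admissible. No cell points to $w$. So the lower left cell of $B(w)$ is excluded, and $c$ points northeast, northwest or southeast. The left neighbor of $c$ points northeast exactly when $c$ points west, and the lower neighbor does so exactly when $c$ points south.

Delete all chosen blocks that overlap another one. The remaining blocks form a packing, and every uncovered cell is within two rows and two columns of a cell involved in a fault. The energy bounds both the number of faults and the total $\omega$-value of the packing. This yields the next lemma.

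**Lemma 4.** *The target labeling has energy $O(\Pi+1)$, and each of its faults involves a cell not covered by $Q^*$. A labeling of $R_0$ of energy $E$ gives, in polynomial time, a packing of cost $O(E)$.*

We also need to join labelings of neighboring rectangles. A *reference* $\hat X$ on $R$ assigns a bit to each cell of $P\cap R$, with equal bits on horizontally adjacent cells. In a given labeling, a cell $c$ is *$\hat X$-irregular* if

- $X(c)\ne\hat X(c)$, or
- $c$ points north, $c^\uparrow\in P\cap R$ and $\hat X(c^\uparrow)\ne\hat X(c)$.

This depends only on the label of $c$. References $\hat Y$ and $\hat Y$-irregular cells are defined by exchanging the axes.

Cut a subrectangle of $R$ by a vertical line. A break across the line clearly involves an irregular cell. Suppose that a knot $c$ across the line involves three regular cells. Then $\hat X$ differs on the two rows of its block. So both $c$ and $c^\to$ point south, and $s_Y(c)=0$, a contradiction. A cell is involved in at most one break and two knots across the line.

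Note also that, in the target labeling, a covered cell pointing north shares its block with its upper neighbor. We obtain the following.

**Lemma 5.**
1. *The number of breaks and knots across a vertical cut is at most three times the number of $\hat X$-irregular cells adjacent to the cut.*
2. *In the target labeling, a covered cell $c$ is regular if $\hat X=X^*$ at $c$ and, when $c^\uparrow\in P\cap R$, at $c^\uparrow$.*

*The same holds with the axes exchanged.*

### 3.4 Labeling of a rectangle

We use the following result.

**Theorem 2 ([2]).** *Given a 2-CNF formula on $\nu$ variables, a randomized polynomial-time algorithm finds an assignment that violates at most $O(\sqrt{\log\nu})$ times the minimum possible number of clauses.*

A nonnegative function of two bits is a weighted sum of four clause violations. Integer weights can be simulated by copies $(a\vee e),(\neg e\vee b)$ of a clause $a\vee b$, each with a new variable $e$. So we can minimize, within a factor $\alpha=O(\sqrt{\log k})$, any sum of polynomially many such functions whose values are polynomially bounded multiples of $1/k$. By repetition, all our calls succeed with high probability. The knots are the only terms of the energy that are not of this form.

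Fix a rectangle $R$. We allow the energy to include a *toll* at each cell, that is, a nonnegative integer function of its label bounded by a constant. Let $E^*$ be the energy of the target labeling on $R$, including tolls. Let $d$ be the number of cells of $P\cap R$ not covered by $Q^*$.

Our goal is a labeling of energy $O(\alpha^2)(E^*+d^2)$. To *guess* means to try polynomially many possibilities and keep the labeling of least energy.

A row of $R$ is *clean* if it contains none of these $d$ cells. It is *suspect* if it or the row above it in $R$ is not clean. It is *full* if all its cells belong to $P$. Columns are treated in the same way, using the column to the right. There are at most $2d$ suspect rows and $2d$ suspect columns. By Lemma 4, every knot of the target labeling lies in both a suspect row and a suspect column.

Consider a row without stray cells or horizontal breaks. If it is full, $X$ is constant on it. Otherwise, each maximal run of nonempty cells has an end next to an empty cell, and this end must point away from the empty cell. This *dictates* $X$ on the whole run. To define dictated values for all non-full rows, we use the left end when there is a choice.

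Call $R$ *$X$-plain* if all its clean full rows have the same value of $X^*$, and define *$Y$-plain* symmetrically. Either alternative gives information about the target labeling.

**(A)** If $R$ is $X$-plain, guess the common value and use it on all full rows. Use the dictated values on the other rows. This gives a reference $\hat X$ equal to $X^*$ on every clean row.

**(B)** If $R$ is not $X$-plain, guess two clean full rows with different $X^*$, together with their values. For adjacent columns $i,i+1$, the row with $X^*\equiv i+1\pmod 2$ has its two cells in these columns in one block of $Q^*$. Call these cells the *link* of the two columns.

Suppose that both columns are clean. Take any labeling with no stray cell or vertical break in them, and with equal $Y$ on their link. Then $Y\oplus Y^*$ is constant on each column, and the link makes the two constants equal. Therefore
$$s_Y=s_Y^*\quad\text{on the inner cells of column } i. \tag{4}$$

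We can thus compute a prediction $\hat s_Y$, treating each pair of adjacent columns separately. Use dictated values on non-full columns, and on full columns use constants that make $Y$ equal on the link. By (4), $\hat s_Y=s_Y^*$ outside the suspect columns.

Both statements also hold with the axes exchanged. We distinguish three cases.

**Case 1: $d=0$.** By (A) or (B), we know one of $s_X^*,s_Y^*$ everywhere, say $s_X^*$. Replace the knot terms by constraints of weight 1: require $s_X(c)=0$ where $s^*_X(c)=0$, and $s_Y(c)=0$ where $s^*_X(c)=1$. Every knot violates its constraint, and the target labeling violates none. Theorem 2 gives energy at most $\alpha E^*$.

**Case 2: $d\ge1$ and $R$ is $X$-plain or $Y$-plain.** By symmetry, assume the former and take $\hat X$ from (A).

Consider every slab of consecutive columns. Add a toll of 3 for each $\hat X$-irregular cell in its first column, and likewise in its last column. Label the slab by the procedure of Case 1. If it is a single column, it has no knots, and we apply Theorem 2 directly.

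By dynamic programming, find a partition of $R$ into slabs of least total energy. By Lemma 5, this total bounds the energy of the combined labeling.

One possible partition consists of the non-clean columns and the clean slabs between them. It has at most $2d+1$ slabs, and on each we are within a factor $\alpha$ of the target labeling. By Lemma 5, the target labeling pays the new tolls only in suspect rows. We obtain energy at most $\alpha\bigl(E^*+12d(2d+1)\bigr)$.

**Case 3: $d\ge1$ and $R$ is neither $X$-plain nor $Y$-plain.** By (B), we have links in both directions and both predictions $\hat s_X,\hat s_Y$. Guess $d$ and $\lambda=\lceil\sqrt{E^*+d^2}\,\rceil$.

Call an inner cell a *conflict* if $\hat s_X=\hat s_Y=1$ there. A conflict lies in a suspect row or a suspect column, since otherwise it would be a knot of the target labeling outside all of them. Call a row *heavy* if it has more than $2d$ conflicts. Every heavy row is then suspect. This step is an analogue of the high-degree rule for Vertex Cover [6].

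Apply Theorem 2 to the sum of the terms $g(p(c))$, the tolls, and the following penalties:

(i) $\lambda$ for each stray cell, each break, and each link on which the relevant bit differs;

(ii) 1 for $s_X(c)=1$, if $(\hat s_X,\hat s_Y)=(0,1)$ at $c$ or $c$ is a conflict in a heavy row;

(iii) 1 for $s_Y(c)=1$, if $(\hat s_X,\hat s_Y)=(1,0)$ at $c$ or $c$ is a conflict in a non-heavy row.

The target labeling pays at most $5\lambda d$ under (i). To bound (ii) and (iii), set aside the at most $4d^2$ cells whose row and column are both suspect. Also set aside the at most $4d^2$ conflicts in suspect non-heavy rows. A remaining cell is not a knot, and it pays nothing:

- Suppose that it falls under (ii). If its column is not suspect, then $s_Y^*=1$, so $s_X^*=0$. Otherwise its row is not suspect, hence not heavy, and $s_X^*=\hat s_X=0$.
- Suppose that it falls under (iii). If its row is not suspect, then $s_X^*=1$, so $s_Y^*=0$. Otherwise it is not a conflict and its column is not suspect, so $s_Y^*=\hat s_Y=0$.

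The target labeling thus has value at most $E^*+8d^2+5\lambda d\le13\lambda^2$. The computed labeling has value at most $13\alpha\lambda^2$, so it incurs at most $13\alpha\lambda$ penalties of type (i).

Each such penalty invalidates (4) in at most two columns. Hence $s_Y=\hat s_Y$ outside at most $2d+26\alpha\lambda\le28\alpha\lambda$ columns. Likewise, $s_X=\hat s_X$ outside at most $28\alpha\lambda$ rows.

A knot that is not paid for under (ii) or (iii) has $\hat s_X=\hat s_Y=0$, so it lies in one of these rows and one of these columns. The energy is therefore at most $13\alpha\lambda^2+(28\alpha\lambda)^2$.

Running all three procedures and keeping the best result proves the following lemma.

**Lemma 6.** *For any rectangle $R$ and any tolls, a randomized polynomial-time algorithm finds, with high probability, a labeling of $R$ of energy $O(\log k)\,(E^*+d^2)$.*

### 3.5 Algorithm based on dynamic programming

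Lemma 6 is effective on rectangles with few uncovered cells. Algorithm 1 searches for a good partition into such rectangles.

The rectangle $R_0$ has no full rows or columns, so its dictated values give references $X^0$ and $Y^0$. In a subrectangle $R$, an $X^0$-irregular cell pays a toll of 3 for each vertical side of $R$ that it touches. A $Y^0$-irregular cell pays the same for each horizontal side.

> **Algorithm 1** Approximation of the EGCCP-$k$-GC
>
> **Input:** an instance with $m\le k/4$.
> **Output:** a cover that is $O(\rho\log k)$-approximate with high probability.
>
> 1. For each rectangle $R\subseteq R_0$, find a labeling by Lemma 6 with the tolls above. Let $e(R)$ be its energy.
> 2. In order of increasing area, compute $f(R)$, the minimum of $e(R)$ and of $f(R_1)+f(R_2)$ over all cuts of $R$ into two rectangles. Store the corresponding labeling.
> 3. Turn the labeling of $R_0$ into a packing by Lemma 4, and then into a cover by Lemma 1.
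> 4. If $m=k/4$ and $P$ can be tiled by blocks, also form the cover given by this tiling. Return the lightest cover found.

A tiling by blocks is unique and can be found greedily, because the lexicographically first uncovered cell must be the lower left cell of its block. If $\mathrm{OPT}<2$, every cycle of an optimal cover lies within a block. As $k\ge4m$, these blocks tile $P$, and Step 4 finds an optimal cover.

So assume that $\mathrm{OPT}\ge2$. By Lemma 5 and induction, the labeling stored for $R$ has energy at most $f(R)$, including tolls. It remains to bound $f(R_0)$. Put
$$D=\lceil18\,\mathrm{OPT}\rceil,\qquad \kappa=\min\{k,D^2\},\qquad q=\lceil(\kappa/D)^{1/3}\rceil,\qquad h=q^2.$$
By Lemma 1, $D\ge\Pi$ and $D\ge\Delta$. Hence $\kappa/D=\min\{k/D,D\}\le\rho^3$, and $q=O(\rho)$.

The packing $Q^*$ leaves at most $D$ cells uncovered. In the target labeling, all $X^0$-irregular cells therefore lie in the at most $2D$ suspect rows of $R_0$. All $Y^0$-irregular cells lie in its at most $2D$ suspect columns.

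We first cut $R_0$ by full-length lines into boxes, each meeting at most $h$ suspect rows and $h$ suspect columns.

- If $\kappa=D^2$, cut after every $h$-th suspect row and every $h$-th suspect column. There are at most $4D/h$ lines, and the target labeling pays at most $12D$ in tolls along each.
- If $\kappa=k$, use lines at spacing $h$. By averaging over the offsets, as in [10], they can be placed so that cells of $P$ are adjacent to them at most $4k/h$ times in total.

In both cases the tolls sum to $O(\kappa/h)$. Any further cut inside a box adds at most $6h$.

Next, sweep each box from left to right. Repeatedly cut off the widest slab with at most $q$ uncovered cells, or a single column if there is no such slab. Two consecutive slabs contain more than $q$ uncovered cells together, so there are at most $2D/q$ cuts over all boxes. Divide the columns with more than $q$ uncovered cells by horizontal cuts in the same way.

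Each final rectangle $R$ has $d_R\le q$ uncovered cells, so $\sum_R d_R^2\le qD$. Lemmas 4 and 6 now give
$$f(R_0)\le O(\log k)\Bigl(\Pi+1+\frac\kappa h+\frac{Dh}{q}+qD\Bigr)=O(qD\log k).$$
Step 3 thus finds a packing of cost $O(\rho\log k)\,\mathrm{OPT}$. By Lemma 1, which also gives $\Delta\le6\,\mathrm{OPT}$, the resulting cover has weight of the same order. We arrive at the upper bound.

**Theorem 3.** *For $m\le k/4$, Algorithm 1 runs in randomized polynomial time and, with high probability, approximates the EGCCP-$k$-GC within*
$$O\Bigl(\Bigl(\frac{k}{\max\{k-4m,\sqrt k\}}\Bigr)^{1/3}\log k\Bigr).$$

**Corollary 2.** *Assume that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The infimum of the exponents $\beta$ for which ratio $O(k^\beta)$ is achievable in randomized polynomial time equals*

1. *$1/6$ on the class of instances with $m\le k/4$;*
2. *$\min\{1/6,(1-\gamma)/3\}$ on the class with $m=\lfloor(k-k^\gamma)/4\rfloor$, for every fixed rational $\gamma\in[0,1)$.*

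## 4 The case of $m>k/4$

With a small surplus of cycles, the cells left uncovered in Lemma 3 can be served at no cost. Fix a rational $\delta\in(0,1/2]$ and an integer $r\ge1$. Use the construction of Section 3.2 with $K=t=4C\mu$, where $C$ is a large integer constant. Then $U_0=73\mu t^3$.

Let $k$ be the least multiple of 4 with $k^\delta\ge3U_0$. It is polynomial in $\mu$, and $k\ge9U_0^2\ge6\mu t^6$. By (2), we can add distant isolated blocks, each with the four nodes $v+(\pm\zeta,\pm\zeta)$, until there are exactly $k$ clusters. Lemma 3 remains valid for the enlarged instance. Put
$$m=\lceil(k+k^\delta)/4\rceil,\qquad \zeta=2^{-(5k)^r}/(4k).$$
Then $n\le5k$, all coordinates have polynomially many bits, and $3U_0\le-\Delta\le3U_0+6$.

If $\varphi$ is satisfiable, Lemma 1 gives $\mathrm{OPT}\le2\zeta k<2^{-n^r}$. Otherwise it gives
$$18\,\mathrm{OPT}\ge t^4/16-9U_0-18\ge18,$$
provided that $C$ is large enough. This proves our last result.

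**Theorem 4.** *For every fixed rational $\delta\in(0,1/2]$ and every fixed $r\ge1$, it is NP-hard to approximate the EGCCP-$k$-GC within $2^{n^r}$ on instances with $m=\lceil(k+k^\delta)/4\rceil$ and at most five nodes per cluster.*

## 5 Conclusion

Unless P = NP, the schemes of [13] cannot be extended to a PTAS for clustered cycle covers with $k$ and $m$ in the input. As the number of cycles approaches $k/4$, the best polynomial-time ratio grows like $(k/(k-4m))^{1/3}$ until it reaches $k^{1/6}$, in the sense of Corollary 2. Slightly above $k/4$, even exponential ratios are NP-hard.

Our lower bounds use a linear number of cycles, so they say nothing about a single tour or about fixed $m$. We have not determined how large $k/(k-4m)$ may be while a PTAS exists; Corollary 1 gives only a polylogarithmic upper limit. It also remains open whether the factor $\log k$ in Theorem 3 can be removed, and what replaces the exponent $1/6$ in dimension three and higher.
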